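\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1:} }{\hfill$\square$\par\medskip}
\newcommand{\alg}{\textsf{ALG}}
\newcommand{\opt}{\textsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WF}{\mathcal{M}_{\mathrm{WF}}}
\newcommand{\CG}{\mathcal{M}_{\mathrm{CG}}}

\title{Truthful Online Load Balancing on\\ Unrelated Machines with Private Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing on unrelated machines, each arriving job $j$ has a size $p_{ij}$ on each machine $i$ and must be assigned at once. We study this problem when the sizes are public and each of the $m$ machines has a private speed $s_i$, so that the processing time is $p_{ij}/s_i$. The question of whether strategic machines can be handled online was raised for related machines by Li, Li and Wu [AAMAS 2019]. Wang, Xu and Zhang answered it there with a mechanism that essentially ignores where earlier jobs went. On unrelated machines, independent assignment has competitive ratio $\Omega(m)$, and no truthful mechanism with a sublinear ratio was known.

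In this paper, we give a polynomial-time mechanism that is truthful in expectation and $O(\log m)$-competitive for the makespan. A variant is $O(\min\{q,\log m\})$-competitive for the $\ell_q$ norm, for any $q\ge2$. Up to constants, both ratios match the lower bounds for online algorithms that \emph{know} the speeds. We also give a deterministic truthful mechanism with ratio $O(\log m\cdot\log(mn))$ on $n$ jobs in two cases: related machines with eligibility constraints, and unrelated machines with sizes that are powers of two. Finally, if machines can be time-shared, the ratio $O(\log m)$ is achieved even when every job also has a private length. We assume throughout that each job can run on at least two machines, which keeps the payments finite.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of online load balancing consists of $m$ machines and a sequence of $n$ jobs. Machine $i$ has a speed $s_i>0$. When job $j$ arrives, it reveals a size $p_{ij}\in(0,\infty]$ for every machine $i$, and it is assigned irrevocably to one machine, where it takes time $p_{ij}/s_i$. The goal is to minimize the makespan. The machines are \emph{related} if $p_{ij}=p_j$ for all $i$, and \emph{related with eligibility constraints} if $p_{ij}\in\{p_j,\infty\}$. In general they are \emph{unrelated}. When all data are public, the optimal competitive ratio on unrelated machines is $\Theta(\log m)$~\cite{AAFPW,ANR}.

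We consider machines that belong to selfish agents. The sizes describe the visible fit between a job and a machine, such as its hardware or the location of its data. The speed is known only to the owner. This is a one-parameter setting in the sense of Archer and Tardos~\cite{AT}. An allocation rule can therefore be made truthful by payments exactly when it is \emph{monotone}: a machine that reports a higher speed receives no less work.

Li, Li and Wu~\cite{LLW} asked for online mechanisms that are truthful for both machines and jobs on related machines. They identified monotonicity as the obstacle and obtained it for two machines and for unit jobs. Wang, Xu and Zhang~\cite{WXZ} later gave an $O(\log m)$-competitive mechanism for related machines that is truthful in expectation on both sides. Beyond related machines, the only guarantees we know of are linear in $m$, such as that of the mechanism of Nisan and Ronen~\cite{NR}.

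Is a monotone online algorithm necessarily worse than an unconstrained one? We show that, with randomization, the loss is only a constant factor, for arbitrary sizes $p_{ij}$.

\subsection{Independent and Correlated Assignments}

The difficulty was described in~\cite{LLW} as a conflict between two requirements. To be competitive, an algorithm should steer jobs away from loaded machines. To be monotone, it seemingly should assign jobs independently. Otherwise a faster machine may win one early job, after which all later decisions change and it may end up with less work. Indeed, Greedy, the mechanism of~\cite{LLW}, and water-filling combined with doubling all fail to be monotone~\cite{WXZ}.

On related machines the conflict can be avoided. The mechanism of~\cite{WXZ} keeps an estimate of the optimum and spreads each job, in proportion to speed, over the machines that are fast enough for it. Once jobs have eligibility constraints, however, independent assignment has ratio $\Omega(m)$ even if the optimum is known (Lemma~\ref{lem:indep}). A good mechanism must react to the loads and still be monotone.

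\subsection{Our Results}

In all results, the job sequence is fixed in advance but unknown to the mechanism, and every job has a finite size on at least two machines. In the first two theorems the sizes are public.

\begin{theorem}[Optimal Ratio Against Strategic Machines]\label{th:main}
For unrelated machines with private speeds, there is a polynomial-time online mechanism that is truthful in expectation and individually rational. Its makespan is $O(\log m)\cdot\opt$, both in expectation and with probability at least $1-1/m$. For every $q\ge2$, there is an online mechanism with the same incentive properties that is $O(\min\{q,\log m\})$-competitive for the $\ell_q$ norm of the completion times.
\end{theorem}

Both ratios are optimal up to a constant factor, even among randomized algorithms that are given the true speeds (Lemma~\ref{lem:lower}). Theorem~\ref{th:main} extends the machine-side guarantee of~\cite{WXZ} from related to unrelated machines with no asymptotic loss. For the $\ell_q$ norm, the ratio in~\cite{WXZ} is $\tilde O(m^{\frac1q(1-\frac1q)})$ on related machines, although that mechanism also handles strategic jobs.

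Next we remove the randomness in two cases. Let $\Delta$ be the ratio of the largest to the smallest finite size.

\begin{theorem}\label{th:det}
There is a deterministic online mechanism with competitive ratio
\[
O\big(\log m\cdot\min\{\log(mn),\log(2\Delta)\}\big)
\]
for the makespan that is truthful and individually rational in each of the following cases:
\begin{enumerate}
\item[(a)] the machines are unrelated and every finite size is a power of $2$;
\item[(b)] the machines are related with eligibility constraints, and the sizes are arbitrary.
\end{enumerate}
The mechanism does not need to know $n$ or $\Delta$.
\end{theorem}

For bounded sizes, this is again the optimal ratio $O(\log m)$. Finally, we return to the two-sided question of~\cite{LLW}. Our answer on unrelated machines uses one assumption that is not made there: a machine may run several jobs at once.

\begin{theorem}\label{th:jobs}
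Let $p_{ij}=\alpha_{ij}p_j$, where $\alpha_{ij}\in(0,\infty]$ is public and the length $p_j$ is private to job $j$. Suppose that machines can be time-shared and that the cost of a machine is its workload divided by its speed. Then there is a randomized $O(\log m)$-competitive online mechanism in which no machine and no job gains in expectation by lying when the others tell the truth.
\end{theorem}

\paragraph{Our Technique.}
We replace each machine by bins of widths $2^k$, $k\in\mathbb Z$. A job may use any bin at least as wide as itself, and it is poured into the cheapest such bins by water-filling. The price of a bin grows exponentially with its content and polynomially with its width. This keeps large jobs off slow machines without any estimate of the optimum.

The main point is that the speed of a machine affects only the \emph{initial} logarithmic prices of its bins, and shifts all of them by the same amount. Speeding up one machine is then the same as starting every other machine at a higher price. Water-filling preserves the order of price vectors, so each bin of the faster machine ends up at least as full as before. The underlying principle is classical: order-preserving maps that commute with translations are nonexpansive~\cite{CT}. What is new is a competitive algorithm for indivisible jobs that has this form.

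\subsection{Other Related Work}

\paragraph{Selfish Machines.}
Offline, related machines admit deterministic truthful approximation schemes~\cite{CK,ELS}. If all processing times of a machine are private, the optimal deterministic ratio is $m$~\cite{NR,CKK}, and randomization does not remove the linear dependence~\cite{ACKKS,WXZ26}. Auletta et al.~\cite{ADPP} studied online mechanisms for related machines, with positive results for $m=2$. Hassidim, Mansour and Vardi~\cite{HMV} gave monotone rules for identical jobs on machines with private capacities, including a restricted setting. Rounding a monotone fractional schedule while preserving expected workloads goes back to~\cite{AT}, and is used online in~\cite{WXZ}.

\paragraph{Selfish Online Jobs.}
When the speeds are public, dynamic posted prices achieve a constant ratio on related machines~\cite{FFR}.

\paragraph{Online Load Balancing.}
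Exponential potentials were used for load balancing in~\cite{AAFPW}, and the $O(q)$ analysis of Greedy for the $\ell_q$ norm is from~\cite{AAGKKV}. Our competitive analyses adapt these arguments. Chen, Im and Sirri~\cite{CIS} recently obtained the ratio $O(\log m)$ for every symmetric norm, without incentives.

\section{Preliminaries}

We assume $m\ge2$, and write $\log$ for $\log_2$ and $z^+$ for $\max\{z,0\}$. Machine $i$ is \emph{eligible} for job $j$ if $p_{ij}<\infty$. Its \emph{workload} is the sum of $p_{ij}$ over the jobs assigned to it, and its completion time $C_i$ is its workload divided by $s_i$. We write $\alg=\max_iC_i$. The optimal offline makespan is $\opt$, and the optimal offline value of $(\sum_iC_i^q)^{1/q}$ is $\opt_q$.

\paragraph{Selfish Agents.}
The utility of machine $i$ is its payment minus $C_i$, computed with its true speed. A mechanism is \emph{truthful in expectation} if reporting the true speed maximizes expected utility, for all reports of the other machines and all job sequences. It is \emph{individually rational} if a truthful machine never has negative utility.

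\paragraph{Mechanism.}
The machines report their speeds before the first job arrives. Jobs are assigned online, and the machines are paid when the sequence ends.

\subsection{Monotone Schedules}

Fix the jobs and the reports of all machines but one. Let $W(b)$ be the expected workload of this machine when it reports speed $1/b$. The schedule is \emph{monotone} if $W$ is always non-increasing.

\begin{lemma}[\cite{AT}]\label{lem:AT}
Suppose that $W$ is non-increasing and vanishes for large $b$. Pay the machine $b$ times its realized workload, plus $\int_b^\infty W(t)\,dt$. Then the mechanism is truthful in expectation and individually rational.
\end{lemma}
\begin{proof}
If the true speed is $1/b^*$, a truthful report gives utility $\int_{b^*}^\infty W(t)\,dt\ge0$ in every outcome. Reporting $1/b$ changes the expected utility by $\int_{b^*}^{b}(W(b)-W(t))\,dt\le0$.
\end{proof}

\section{Na\"ive Algorithms and Hardness}

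Sending every job to the machine with the smallest processing time is monotone and $m$-competitive~\cite{NR}. We first observe that no rule of this kind does much better. Call an algorithm \emph{independent} if the distribution of the machine receiving job $j$ is determined by the speeds, the sizes of job $j$, and the optimal makespan of the first $j$ jobs.

\begin{lemma}\label{lem:indep}
Every independent algorithm has competitive ratio at least $(m-1)/2$, even when all speeds and all finite sizes are $1$.
\end{lemma}
\begin{proof}
Consider a job that can run only on machines $i$ and $k$. Let $y_{ik}$ be the probability that it goes to $i$ when the current optimum is $1$. Since $y_{ik}+y_{ki}=1$, some $i$ has $\sum_{k\ne i}y_{ik}\ge(m-1)/2$. Release the $m-1$ jobs of the pairs containing $i$. Every nonempty prefix has optimum $1$, and the expected load of $i$ is at least $(m-1)/2$.
\end{proof}

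The next bound is known~\cite{ANR,AAGKKV}. We include the argument in the form we need.

\begin{lemma}\label{lem:lower}
Even when all speeds and all finite sizes are $1$, every randomized online algorithm has ratio $\Omega(\log m)$ for the makespan and $\Omega(\min\{q,\log m\})$ for the $\ell_q$ norm.
\end{lemma}
\begin{proof}
Let $r=\lfloor\min\{q,\log m\}\rfloor$, with $q=\infty$ for the makespan, and let $M_0$ be a set of $2^r$ machines. For $t=0,\dots,r-1$, release $|M_t|/2$ jobs with eligible set $M_t$, and let $M_{t+1}$ be a uniformly random half of $M_t$. The single machine of $M_r$ receives expected load $1/2$ in each round, hence $r/2$ in total. Offline, the jobs of round $t$ can be placed on distinct machines of $M_t\setminus M_{t+1}$, which gives norm at most $2^{r/q}\le2$.
\end{proof}

\section{A Monotone Water-Filling Mechanism}

In this section we prove Theorem~\ref{th:main}. The mechanism has a parameter $q\ge2$.

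\subsection{Rounded Speeds and Bins}

Let $\hat s_i$ be the reported speed of machine $i$, rounded down to a power of $2$. The machine has a \emph{bin} $v=(i,k)$ for every $k\in\mathbb Z$. Its \emph{width} is $w_v=2^k$ and its \emph{duration} is $\tau_v=w_v/\hat s_i$. Its \emph{height} $h_v$ is the fractional work it holds divided by $w_v$. Heights start at $0$ and have no upper limit.

Job $j$ \emph{fits} bin $v=(i,k)$ if $p_{ij}\le w_v$. In that case we define
\[
a_{vj}=\frac{p_{ij}}{w_v}\in(0,1],\qquad \beta_{vj}=\lceil\log a_{vj}\rceil+q\log\tau_v .
\]
Thus
\begin{equation}\label{eq:base}
(p_{ij}/\hat s_i)^q=(a_{vj}\tau_v)^q\ \le\ a_{vj}\tau_v^q\ \le\ 2^{\beta_{vj}}\ \le\ 2a_{vj}\tau_v^q .
\end{equation}
We think of $\beta_{vj}+h_v$ as the logarithmic price of bin $v$ for job $j$.

\paragraph{Mechanism $\WF$.}
When job $j$ arrives, find the \emph{level} $\lambda_j$ at which the numbers
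\begin{equation}\label{eq:fill}
x_{vj}=\frac{(\lambda_j-\beta_{vj}-h_v)^+}{a_{vj}}
\end{equation}
sum to $1$ over the bins that $j$ fits. Set $x_{vj}=0$ for all other bins. Increase the height of each bin that $j$ fits by $a_{vj}x_{vj}$, that is,
\begin{equation}\label{eq:update}
h_v\leftarrow\max\{h_v,\ \lambda_j-\beta_{vj}\}.
\end{equation}
Draw a bin $v$ with probability $x_{vj}$, independently of all earlier draws, and assign $j$ to the machine of $v$. At the end, pay the machines as in Lemma~\ref{lem:AT}.

\medskip

On each eligible machine the job fits a narrowest bin, and $\beta_{vj}$ grows by $q-1\ge1$ whenever the width doubles. So only finitely many terms in~\eqref{eq:fill} are positive at any level. Their sum is a continuous function of the level that is initially zero and then strictly increasing and unbounded. Hence $\lambda_j$ exists and is unique.

The heights do not depend on the random draws. The expected workload of machine $i$ is exactly $\sum_vw_vh_v$, summed over its bins.

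\paragraph{Example.}
Let $q=2$, let two machines have speeds $2$ and $1$, and let all sizes be $1$. The bins of widths $1,2,4$ on the first machine have $\beta=-2,-1,0$. The bin of width $1$ on the second machine has $\beta=0$. The first four jobs have levels $-1,-\frac23,-\frac13,0$ and go to the first machine. The fifth job has level $\frac18$. It is shared among these four bins in the ratio $1:2:4:1$, so it goes to the second machine with probability $\frac18$.

\subsection{Monotonicity and Payments}

\begin{lemma}\label{lem:mono}
If machine $i$ reports a higher speed, then at all times each of its bins is at least as high as before. In particular, $\WF$ is monotone.
\end{lemma}
\begin{proof}
Use primes for the run with the higher report, and let $\delta=q\log(\hat s_i'/\hat s_i)\ge0$. The widths, the numbers $a_{vj}$, and the bins that each job fits are the same in both runs. Put $o_v=0$ for the bins of $i$, and $o_v=\delta$ for all other bins. Then $\beta'_{vj}=\beta_{vj}+o_v-\delta$. We show by induction on the jobs that
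\begin{equation}\label{eq:inv}
h'_v+o_v\ \ge\ h_v\qquad\text{for every bin }v.
\end{equation}
This holds initially. Suppose that it holds before job $j$, and let $\mu=\lambda'_j+\delta$. Summing over the bins that $j$ fits,
\[
1=\sum_v\frac{(\mu-\beta_{vj}-o_v-h'_v)^+}{a_{vj}}\ \le\ \sum_v\frac{(\mu-\beta_{vj}-h_v)^+}{a_{vj}} .
\]
Hence $\mu\ge\lambda_j$. By~\eqref{eq:update}, for each such bin the new value of $h'_v+o_v$ is
\[
\max\{h'_v+o_v,\ \mu-\beta_{vj}\}\ \ge\ \max\{h_v,\ \lambda_j-\beta_{vj}\},
\]
and the right side is the new value of $h_v$. The other bins do not change, so~\eqref{eq:inv} is preserved. For the bins of $i$ it reads $h'_v\ge h_v$.
\end{proof}

The proof does not say that machine $i$ keeps any particular job. The probability that it receives a given job may fall, but the work in each of its bins does not.

\begin{lemma}\label{lem:pay}
A machine that reports a sufficiently low speed receives no work. For integer $q=O(\log m)$ and rational input, the numbers $x_{vj}$ and the payments can be computed exactly in polynomial time.
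\end{lemma}
\begin{proof}
Fix a job $j$ and an eligible machine $k$. Let $u$ be the narrowest bin of $k$ whose width is at least the sum of the finite sizes of the first $j$ jobs on $k$. After job $j$ we have $h_u\le1$, so~\eqref{eq:update} gives
\begin{equation}\label{eq:levelbound}
\lambda_j\le\beta_{uj}+1 .
\end{equation}
For any machine $i$ we may choose $k\ne i$, and then this bound does not depend on the report of $i$. By~\eqref{eq:base}, machine $i$ receives no part of $j$ once $q\log(p_{ij}/\hat s_i)\ge\beta_{uj}+1$. This proves the first claim, with a threshold of polynomial bit length.

By~\eqref{eq:levelbound}, bins of $k$ wider than $u$ receive no part of $j$. So each job involves polynomially many bins, and $\lambda_j$ is found by sorting their prices and solving one linear equation. The numbers $\beta_{vj}$ are integers. Each job multiplies a common denominator of the heights by an integer whose length is polynomial in the input, so all numbers keep polynomial length. Finally, the expected workload depends only on the rounded report. The integral in Lemma~\ref{lem:AT} is therefore a sum of polynomially many terms, each obtained by rerunning the fractional algorithm.
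\end{proof}

\subsection{Competitive Ratio}

We now assume truthful reports. Define
\[
\Phi=\sum_v\tau_v^q\,(2^{h_v}-1).
\]

\paragraph{Proof Outline.}
We first bound $\Phi$ in terms of $\opt_q^q$, by comparing with a schedule that uses one bin per machine. We then show that the part of $\Phi$ belonging to a machine controls both its expected completion time and the sizes of its jobs. These two quantities control the error of the random rounding.

\begin{lemma}\label{lem:pot}
At all times, $\Phi\le(16\,\opt_q)^q$.
\end{lemma}
\begin{proof}
Since $\Phi$ never decreases, it suffices to consider its final value. Let $h_v^{(j)}$ be the height after job $j$. If $x_{vj}>0$, then $\beta_{vj}+h_v^{(j)}=\lambda_j$. By convexity and~\eqref{eq:base}, job $j$ increases $\Phi$ by at most
\[
\sum_{v:\,x_{vj}>0}\tau_v^q\,2^{h_v^{(j)}}a_{vj}x_{vj}\ \le\ \sum_vx_{vj}\,2^{\lambda_j}=2^{\lambda_j}.
\]
By~\eqref{eq:base} and~\eqref{eq:update}, every bin $v$ that $j$ fits satisfies $2^{\lambda_j}\le2a_{vj}\tau_v^q2^{h_v}$, where $h_v$ is the final height.

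Fix an optimal schedule for the $\ell_q$ norm. For each machine $i$ with optimal workload $W_i^*>0$, let $v(i)$ be its bin with width in $[4W_i^*,8W_i^*)$. The optimal jobs of $i$ all fit $v(i)$, and their values $a_{v(i)j}$ sum to at most $1/4$. Therefore
\[
\Phi\le\sum_j2^{\lambda_j}\le\frac12\sum_i\tau_{v(i)}^q2^{h_{v(i)}}\le\frac12\Phi+\frac12\sum_i\tau_{v(i)}^q .
\]
Since $\tau_{v(i)}\le16W_i^*/s_i$, the lemma follows.
\end{proof}

Let $T_i^q$ be the sum of the terms of the final $\Phi$ over the bins of machine $i$, so that $\Phi=\sum_iT_i^q$. Let $X_{ij}=p_{ij}/\hat s_i$ if job $j$ is assigned to $i$, and $X_{ij}=0$ otherwise. Then $C_i\le\sum_jX_{ij}$.

\begin{lemma}\label{lem:bins}
For every machine $i$, we have $\sum_j\E X_{ij}^q\le2T_i^q$ and $\sum_j\E X_{ij}\le6qT_i$.
\end{lemma}
\begin{proof}
Write $T=T_i$. If $T=0$, the machine receives nothing, so assume $T>0$. All sums over $v$ range over the bins of $i$, and terms with $x_{vj}=0$ are omitted. As $h\le2(2^h-1)$ for $h\ge0$, we have $\sum_v\tau_v^qh_v\le2T^q$. Hence
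\[
\sum_j\E X_{ij}^q=\sum_v\sum_jx_{vj}(a_{vj}\tau_v)^q\le\sum_v\tau_v^q\sum_ja_{vj}x_{vj}=\sum_v\tau_v^qh_v\le2T^q .
\]
Next, $\sum_j\E X_{ij}=\sum_v\tau_vh_v$. The bins with $\tau_v>T$ contribute at most $T^{1-q}\sum_v\tau_v^qh_v\le2T$. For each integer $r\ge0$, exactly one bin has $\tau_v\in(2^{-r-1}T,2^{-r}T]$. Its height satisfies
\[
h_v\le\log\big(1+(T/\tau_v)^q\big)\le1+q(r+1).
\]
Together these bins contribute at most $T\sum_{r\ge0}2^{-r}(1+q(r+1))=(4q+2)T$. The total is at most $(4q+4)T\le6qT$.
\end{proof}

The next step is an inequality of Rosenthal type~\cite{Ros}, which we prove directly.

\begin{lemma}\label{lem:moment}
For every machine $i$, we have $\E C_i^q\le(18qT_i)^q$.
\end{lemma}
\begin{proof}
Let $S=\sum_jX_{ij}$ and $R=(\E S^q)^{1/q}$. For $y,z\ge0$, convexity gives
\[
(y+z)^{q-1}\le(1-1/q)^{2-q}y^{q-1}+q^{q-2}z^{q-1}\le e\,y^{q-1}+q^{q-2}z^{q-1}.
\]
We apply this with $y=S-X_{ij}$ and $z=X_{ij}$. These two variables are independent, and $\E(S-X_{ij})^{q-1}\le R^{q-1}$. By Lemma~\ref{lem:bins},
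\[
R^q=\sum_j\E\big[X_{ij}S^{q-1}\big]\le eR^{q-1}\sum_j\E X_{ij}+q^{q-2}\sum_j\E X_{ij}^q\le6eqT_i\,R^{q-1}+(qT_i)^q .
\]
If $R>qT_i$, dividing by $R^{q-1}$ gives $R\le(6e+1)qT_i$. In either case $R\le18qT_i$.
\end{proof}

\begin{proofof}{Theorem~\ref{th:main}}
Lemmas~\ref{lem:AT}, \ref{lem:mono} and~\ref{lem:pay} give truthfulness in expectation, individual rationality and the running time. By Lemmas~\ref{lem:pot} and~\ref{lem:moment},
\[
\E\sum_iC_i^q\le(18q)^q\,\Phi\le(288\,q\,\opt_q)^q .
\]
Jensen's inequality now gives the ratio $O(q)$ for the $\ell_q$ norm.

For the makespan, use the parameter $q_0=\max\{2,\lceil\log m\rceil\}$. Then $\opt_{q_0}\le m^{1/q_0}\opt\le2\,\opt$, so $(\E\,\alg^{q_0})^{1/q_0}\le576\,q_0\,\opt$. This bounds $\E\,\alg$. By Markov's inequality, $\alg$ exceeds twice this bound with probability at most $2^{-q_0}\le1/m$.

For the $\ell_q$ norm with $q>q_0$, use the parameter $q_0$ as well. The $\ell_q$ norm is at most the $\ell_{q_0}$ norm, and $\opt_{q_0}\le2\,\opt\le2\,\opt_q$.
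\end{proofof}

\section{A Deterministic Mechanism}

Water-filling is monotone because a job is split so that no bin overshoots the level. An indivisible job does overshoot. In this section we control the overshoot by letting each bin hold jobs of nearly equal size and by counting jobs instead of work.

\paragraph{Mechanism $\CG$.}
Let $q=1+\lceil\log m\rceil$ and $\gamma=q/(q-1)$. Let $\sigma_i$ be $s_i^\gamma$ rounded down to a power of $64$. On an eligible machine $i$, job $j$ belongs to the single bin $v=(i,\lceil\log p_{ij}\rceil)$. For $v=(i,c)$, we now put $\tau_v=2^c/\sigma_i^{1/\gamma}$ and let $N_v$ be the number of jobs assigned to $v$ so far. An arriving job goes to the eligible machine whose bin has the smallest \emph{key}
\[
(N_v+1)\,\tau_v^\gamma=(N_v+1)\,2^{\gamma c}/\sigma_i .
\]
Ties are broken by machine index, and payments are as in Lemma~\ref{lem:AT}.

\medskip

Every job that belongs to bin $v$ of machine $i$ satisfies
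\begin{equation}\label{eq:tau}
p_{ij}/s_i\le\tau_v\le128\,p_{ij}/s_i .
\end{equation}
Each job has a second eligible machine, so a machine with a sufficiently low report receives no job.

\subsection{Monotonicity}

Suppose that machine $i$ raises its report. If $\sigma_i$ is unchanged, then so is the schedule. Otherwise $\sigma_i$ is multiplied by an integer $K\ge64$. Use primes for the new run. Let $g_v=K$ for the bins of $i$ and $g_v=1$ for all other bins. At any time, define
\[
\rho_v=\frac{N_v+1}{N'_v+1}.
\]

\begin{lemma}\label{lem:exchange}
If a job goes to bin $u$ in the original run and to bin $v\ne u$ in the new run, then $g_u\rho_u<g_v\rho_v$ just before it arrives.
\end{lemma}
\begin{proof}
With $\tau$ taken from the original run, the two choices give
\[
(N_u+1)\tau_u^\gamma\le(N_v+1)\tau_v^\gamma,\qquad
(N'_v+1)\tau_v^\gamma/g_v\le(N'_u+1)\tau_u^\gamma/g_u .
\]
Both runs break ties in the same order, so at least one inequality is strict. Multiplying them proves the claim.
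\end{proof}

\begin{lemma}\label{lem:grid}
$\CG$ is monotone if every finite size is a power of $2$.
\end{lemma}
\begin{proof}
We show that $\rho_v\le K/g_v$ for all bins at all times. This holds initially, since $\rho_v=1$. If a job goes to the same bin in both runs, the ratio of that bin moves towards $1$, and the bound is preserved.

Suppose instead that the job goes to $u$ in the original run and to $v\ne u$ in the new run. Then $\rho_v$ decreases. By Lemma~\ref{lem:exchange}, $N_u+1<(K/g_u)(N'_u+1)$ before the job. Both sides are integers, so the bound for $u$ still holds after $N_u$ increases by one.

For the bins of $i$, the bound says $N_v\le N'_v$. All jobs in such a bin have the same size on $i$, so the workload of $i$ does not decrease.
\end{proof}

For arbitrary sizes, counting is not enough, because a machine could trade a job for a slightly smaller one. We show that on related machines with eligibility constraints, each lost job is matched by two gained jobs of comparable size.

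\begin{lemma}\label{lem:elig}
$\CG$ is monotone on related machines with eligibility constraints.
\end{lemma}
\begin{proof}
A job has the same class $c=\lceil\log p_j\rceil$ on all its eligible machines, so different classes do not interact. Fix a class, and identify each machine with its bin for this class. Define the integers
\[
e_k=(N_k+1)-4(N'_k+1)\quad(k\ne i),\qquad e_i=(N'_i+1)-4(N_i+1),
\]
and let $\Psi=\sum_ke_k^+$, summed over all machines. Initially $\Psi=0$. Consider a job that goes to $u$ in the original run and to $v$ in the new run. There are four cases.
\begin{itemize}
\item If $u=v$, then $e_u$ decreases by $3$, and $\Psi$ does not increase.
\item If $u\ne v$ and neither is $i$, then $e_u$ increases by $1$ and $e_v$ decreases by $4$. The term $e_u^+$ increases only if $\rho_u\ge4$ before the job. In that case $\rho_v>4$ by Lemma~\ref{lem:exchange}, so $e_v\ge1$ and $e_v^+$ decreases by at least $1$. Again $\Psi$ does not increase.
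\item If $u\ne v=i$, the job is \emph{gained}, and $\Psi$ increases by at most $2$.
\item If $i=u\ne v$, the job is \emph{lost}, and both $e_i$ and $e_v$ decrease by $4$. Lemma~\ref{lem:exchange} gives $64\rho_i<\rho_v$, so $\rho_v>8$ or $\rho_i<1/8$. Hence $e_v>4$ or $e_i>4$ before the job, and $\Psi$ decreases by at least $4$.
\end{itemize}
Since $\Psi\ge0$, at least twice as many jobs are gained as are lost. All sizes in the class lie in $(2^{c-1},2^c]$, so the gained work is at least the lost work. Summing over the classes completes the proof.
\end{proof}

\subsection{Competitive Ratio}

\begin{lemma}\label{lem:detload}
At the end, every bin satisfies $N_v\tau_v\le256\,eq\cdot\opt$.
\end{lemma}
\begin{proof}
Let $N_v^*$ be the number of jobs that an optimal schedule places in bin $v$. Put $D_v=N_v\tau_v$ and $D_v^*=N_v^*\tau_v$, and let $\|\cdot\|$ denote the $\ell_q$ norm over the bins. Charge each job the $(q-1)$-th power of its key. The $z$-th job in bin $v$ is charged $z^{q-1}\tau_v^q$, so the total charge is at least $\|D\|^q/q$.

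A job whose optimal bin is $v$ is charged at most $(N_v+1)^{q-1}\tau_v^q$, which is at most $\tau_v(D_v+D_v^*)^{q-1}$. By the inequalities of H\"older and Minkowski,
\[
\|D\|^q/q\le\sum_vD_v^*(D_v+D_v^*)^{q-1}\le\|D^*\|\,(\|D\|+\|D^*\|)^{q-1}.
\]
Thus $y=\|D\|/\|D^*\|$ satisfies $y\le q(1+1/y)^{q-1}$, which implies $y\le eq$. By~\eqref{eq:tau}, the values $D_v^*$ on any one machine sum to at most $128\,\opt$. Hence $\|D^*\|\le m^{1/q}\cdot128\,\opt\le256\,\opt$.
\end{proof}

\begin{proofof}{Theorem~\ref{th:det}}
The incentive properties follow from Lemmas~\ref{lem:AT}, \ref{lem:grid} and~\ref{lem:elig}. By~\eqref{eq:tau}, $C_i$ is at most the sum of $N_v\tau_v$ over the bins of $i$. At most $\log\Delta+2$ of these bins are nonempty, so Lemma~\ref{lem:detload} gives the ratio $O(\log m\cdot\log(2\Delta))$.

For the other bound, the bins with $\tau_v\le\opt/n$ contribute at most $\opt$ in total. Every other nonempty bin has $\opt/n<\tau_v\le256\,eq\cdot\opt$. A machine has $O(\log(mn))$ bins in this range, and each contributes $O(\log m)\cdot\opt$.
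\end{proofof}

\section{Truthfulness for Jobs}

Now let $p_{ij}=\alpha_{ij}p_j$, where the length $p_j$ is private. A job minimizes its completion time plus the amount it is charged, and this charge may be negative. We allow a machine to run several jobs at once, each with a share of its speed, provided that the shares sum to at most $1$. The cost of a machine is still its workload divided by its speed.

We run $\WF$ with the parameter $q_0$ on the reported lengths, and use the shares to make the running time of a job independent of the machine it gets. Let $\Phi_{j-1}$ be the potential before job $j$, and define
\[
A_j=2\,\Phi_{j-1}^{1/q_0},\qquad B_j=4\min_i\alpha_{ij}/\hat s_i .
\]
Neither number depends on the report of job $j$.

\begin{lemma}\label{lem:pace}
If job $j$ reports length $z$, then every machine $i$ that can receive it satisfies $\alpha_{ij}z/\hat s_i\le A_j+B_jz$.
\end{lemma}
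\begin{proof}
Write $q=q_0$. If a bin $v$ of $i$ has $x_{vj}>0$, then $(\alpha_{ij}z/\hat s_i)^q\le2^{\beta_{vj}}\le2^{\lambda_j}$ by~\eqref{eq:base}. Take a machine attaining the minimum in $B_j$, and let $u$ be its narrowest bin that the job fits. Then $\tau_u\le B_jz/2$ and $2^{\beta_{uj}}\le\tau_u^q$. The job raises $h_u$ by at most $1$. Hence, with $h_u$ taken before the job,
\[
2^{\lambda_j}\le2\tau_u^q2^{h_u}\le2(\Phi_{j-1}+\tau_u^q).
\]
Taking $q$-th roots proves the claim.
\end{proof}

\begin{proofof}{Theorem~\ref{th:jobs}}
Suppose that job $j$ reports $z$ and is assigned to machine $i$. Put $D_j=A_j+B_jz$, and give the job the share $f_j=\alpha_{ij}z/(s_iD_j)$. By Lemma~\ref{lem:pace}, $f_j\le1$.

We choose start times by shelf packing~\cite{BS}. A \emph{shelf} is a time interval on a machine whose length is a power of $2$. Let $2^r$ be $D_j$ rounded up to a power of $2$. The job joins the latest shelf of length $2^r$ on machine $i$, if there is one and its total share stays at most $1$. Otherwise it joins a new shelf of length $2^r$, appended after all shelves of $i$. The job starts at the beginning $S_j$ of its shelf and keeps its share until it finishes. If it overruns the shelf, other jobs are paused as needed. It is charged $A_j\ln z-S_j$.

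Suppose that everyone else is truthful. The job then completes at time $S_j+p_jD_j/z$, so its cost is
\[
A_j\,(p_j/z+\ln z)+B_jp_j .
\]
This is minimized at $z=p_j$, whatever the random draws are. When the jobs are truthful, the workloads and payments of the machines are those of $\WF$. By Theorem~\ref{th:main}, no machine gains in expectation by lying.

It remains to bound the makespan under truthful reports, when every job finishes within its shelf. Lemma~\ref{lem:pot} gives $A_j\le64\,\opt$, and $B_jp_j\le8\,\opt$ by definition. So $D_j\le72\,\opt$.

Two successive shelves of length $2^r$ on a machine have total share more than $1$, and each of their jobs has $D_j>2^{r-1}$. Their jobs therefore contribute more than $2^{r-1}$ to the machine's workload divided by its speed. Pair up successive shelves of equal length. The pairs have total length at most four times this quantity for the whole machine. At most one shelf of each length is unpaired, and these have total length at most $288\,\opt$. Thus the makespan is at most $4\,\alg+288\,\opt$, where $\alg$ is the makespan of $\WF$ without time-sharing.
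\end{proofof}

\section{Conclusion}

We have shown that private speeds cost only a constant factor in the worst-case randomized competitive ratio of load balancing on unrelated machines. This holds for the makespan and for every $\ell_q$ norm with $q\ge2$. Reacting to the loads is compatible with monotonicity, provided that the speeds enter only through the initial prices.

Two questions are not settled here. Our deterministic mechanism needs either sizes that are powers of two or related machines with eligibility constraints. We do not know whether a deterministic truthful mechanism with a polylogarithmic ratio exists for arbitrary sizes on unrelated machines. We also do not know whether Theorem~\ref{th:jobs} holds without time-sharing.

\end{document}
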